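\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Po}{\mathbb{P}^{\circ}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\PUPE}{\mathsf{PUPE}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\ba}{\bm a}
\newcommand{\bc}{\bm c}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\by}{\bm y}
\newcommand{\bxi}{\bm\xi}

\begin{document}

\title{Many-User Gaussian Multiple Access in Quasi-Linear Time\\ with Polylogarithmic Loss per User}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gaussian multiple-access channel with many users, each sending $k$ bits under the same per-codeword energy constraint. Time division can be decoded efficiently, but each user then falls short of its share of the sum capacity by at least order $\sqrt k$ bits. We show that this loss can be made polylogarithmic at quasi-linear cost. Fix the signal-to-noise ratio and any $\alpha>0$, and let the number of users $L$ be a power of two dividing the codelength $n$. We give codes that lose at most $(n^{1/2+\alpha}+L)\polylog(n/\epsilon)$ bits in total, recover all messages with probability at least $1-\epsilon$, and are encoded and decoded with $n\polylog(n/\epsilon)$ real operations. Hence, at every fixed spectral efficiency and per-user error probability $1/k$, an energy per bit within $\polylog(k)/k$ of the converse bound is achievable with $k\polylog(k)$ operations per user. The main idea is to use collisions on the channel to pool the unpolarized bits of different users' polar codes, although the encoders never communicate. The codes are designed offline: we prove that they exist, and do not bound the cost of finding them.
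\end{abstract}

\section{Introduction}

In the $L$-user Gaussian multiple access channel (GMAC), the receiver observes
\begin{equation}
\by=\sum_{\ell=1}^L\bc_\ell+\bm z,\qquad \bm z\sim\mathcal N(\bm 0,\bm I_n),
\end{equation}
where the codeword $\bc_\ell\in\reals^n$ encodes the $k$-bit message of user $\ell$. Every codeword must satisfy $\|\bc_\ell\|^2\le kE_b$. The noise variance is one, so $N_0=2$. The spectral efficiency is $S=Lk/n$, and the total signal-to-noise ratio is $P=LkE_b/n=2S\,E_b/N_0$. In the many-user regime \cite{Pol17,ZPT19}, $L$ and $n$ grow in proportion while $k$ stays fixed. Reliability is measured by the per-user probability of error ($\PUPE$), the expected fraction of wrongly decoded messages.

Let $C(P)=\frac12\log_2(1+P)$. Fano's inequality gives the following converse \cite{Pol17}: if $\PUPE\le\epsilon$, then
\begin{equation}\label{eq:converse}
(1-\epsilon)k-1\le \frac nL\,C(P),\qquad\text{that is,}\qquad
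\frac{E_b}{N_0}\ge\frac{2^{2S(1-\epsilon-1/k)}-1}{2S}.
\end{equation}
We call $\frac nLC(P)-k$ the \emph{loss per user}. By \eqref{eq:converse}, it is at least $-2$ bits when $\epsilon\le1/k$. At fixed $S$, a loss of $\Delta\le k$ bits puts $E_b/N_0$ above the Shannon limit $(2^{2S}-1)/(2S)$ by an amount of order $\Delta/k$.

\paragraph*{Coding schemes based on message passing}
Spatially coupled sparse superposition codes with approximate message passing (AMP) come very close to the converse \cite{HRV22,Kow22}, but their decoding cost is exponential in $k$. Splitting the payload into chunks reduces this cost. However, the analysis in \cite{HRV22} uses dense designs whose dimensions and coupling parameters tend to infinity, so it does not bound the cost per user in terms of $k$.

Liu, Hsieh and Venkataramanan \cite{LHV24} asked whether efficient schemes can get closer to the bounds at large payloads. In their coded CDMA scheme, each user applies a linear outer code, and the receiver uses that code's soft decoder inside AMP. The cost of the soft decoder is linear in $k$. They characterize the asymptotic performance exactly, and their numerical results leave a gap to the converse.

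\paragraph*{Coding schemes based on single-user codes}
One can instead give each user $n/L$ channel uses of its own and an efficient single-user code. Each user then pays for the dispersion of the channel \cite{PPV10}. If the error probability of each user is at most a constant below $1/2$, the loss per user is $\Omega(\sqrt k)$, whatever the code. The question is thus whether users can share this penalty while the cost per user stays nearly linear in $k$.

\subsection{Main contributions}

We show that they can, at every spectral efficiency. For fixed $P$ and $\alpha>0$, and for $L$ a power of two dividing $n$, Theorem \ref{thm:main} gives codes with
\begin{equation}\label{eq:informal}
Lk\ \ge\ nC(P)-\big(n^{1/2+\alpha}+L\big)\polylog(n/\epsilon)
\end{equation}
whenever the right side is positive. They decode all users with probability at least $1-\epsilon$, using $n\polylog(n/\epsilon)$ real operations. The term $n^{1/2+\alpha}$ is, up to a factor $n^\alpha$, the penalty of a \emph{single} user that owns all the bits and all the energy. Having $L$ separate encoders adds only polylogarithmically many bits per user.

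With about $k^{1+\alpha}$ users, the second term dominates. For $\epsilon=1/k$, the loss per user is then $\polylog(k)$, which is optimal up to that additive term by \eqref{eq:converse}. The gap in $E_b/N_0$ is $\polylog(k)/k$ (Corollary \ref{cor:energy}), against $\Omega(k^{-1/2})$ for time division. We know of no earlier scheme with a loss of $o(\sqrt k)$ at a cost per user that is nearly linear in $k$.

As in \cite{LHV24}, each user has a linear outer code, and soft information from its decoder is used in decoding other users. We replace spreading and AMP by an exact successive decoder, built in three steps.

\begin{enumerate}
\item A polar code with a nearly optimal scaling exponent leaves $m\approx\sqrt k$ bits unpolarized. The receiver cannot decide these bits, but it can forecast each of them given the earlier ones. Freezing such a bit costs one bit of payload. If it cost only its conditional entropy, there would be almost no loss.

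\item We construct a \emph{link}, a polylogarithmic number of channel uses in which a \emph{host} collides with a \emph{helper}. One bit of the host stays hidden until the helper's symbols are decoded, and is known afterwards. The host places an unpolarized bit there. The forecast of that bit then becomes side information about the helper's symbols. The redundancy of the bit has moved to a different encoder, which never learns its value.

\item In a group of $m$ hosts, all use the same helper for their $i$th unpolarized bit. That helper sees $m$ independent copies of one problem and can polarize them. This leaves about $\sqrt m$ unpolarized bits per user. We repeat until only polylogarithmically many are left, and freeze those.
\end{enumerate}

The result has three limitations. The exponent in the polylogarithm is large, so we claim no improvement at payloads of a few hundred bits. The code is designed offline and is only shown to exist. Operations on real numbers are counted at unit cost.

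\subsection{Related work}

\paragraph*{Joint decoding}
It is known that users can share the finite-length penalty when decoding cost is ignored. See \cite{YKE21} for a fixed number of users and \cite{Pol17,ZPT19} for the many-user regime. Capacity with a growing number of users is studied in \cite{CCG17}. Our contribution concerns the computational cost of this sharing.

\paragraph*{Polar codes}
Efficient capacity-achieving codes for a fixed number of users follow from rate splitting \cite{RU96} or from multi-user polarization \cite{STY13,AT12,Ari12,MELK14}, with a polynomial gap to capacity in \cite{LA14}. In these constructions each user gives up its own unpolarized bits, so the guaranteed loss per user does not shrink as users are added.

For one user, large kernels chosen separately for each synthetic channel give scaling exponents arbitrarily close to two \cite{GRY19,WD19}. The erasure channel was treated earlier in \cite{FHMV21}. Lemma \ref{lem:polar} is a version of these results for source polarization \cite{Ari09,Ari10}. We do not claim it as new, and include a short proof of the form we need.

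Some other ingredients also have precedents. Nearly Gaussian constellations were combined with polar codes in \cite{AB11}. A bit that is hidden from one observer and known to a better one underlies polar wiretap codes \cite{MV11}, and hiding one user behind another is cooperative jamming \cite{TY08}. Copying bits between polar blocks is the chaining technique of \cite{HU14}. An outer code on the unpolarized bits of a single user appears in \cite{GQGS14}. The new step here is the nearly lossless pooling of such bits across encoders that do not cooperate (Theorem \ref{thm:pool}).

\subsection{Notation}
Logarithms and entropies are in bits, and $[m]=\{1,\dots,m\}$. Vectors are bold. The density of $\mathcal N(0,v)$ is $\varphi_v$. Unless stated otherwise, implied constants depend only on $\alpha$.

\section{Layered coding scheme}\label{sec:scheme}

The $n$ channel uses are divided into \emph{layers}. In a given layer, every user occupies the same number $q$ of channel uses, at positions fixed in advance. In the first layer each channel use is occupied by one user, and we set $p=P$. In the other layers each channel use is occupied by two users, and we set $p=P/2$.

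A user first encodes its message with a coset of a binary linear code. This gives a short binary \emph{label} for each channel use that it occupies. A modulator maps each label to a nonzero real symbol. If $\bxi\in\reals^q$ is the vector of the user's symbols in a layer, it transmits
\begin{equation}\label{eq:scale}
\sqrt p\,\rho\,\bxi,\qquad \rho=\sqrt q/\|\bxi\|,
\end{equation}
in that layer. Every codeword therefore has energy exactly $nP/L$. The linear codes and the pattern of collisions are specified in Sections \ref{sec:single} and \ref{sec:pool}.

\subsection{Assumptions}
The messages are independent and uniform, and the users are synchronized. The final code is deterministic and uses no feedback or cooperation. An \emph{operation} is an arithmetic operation, comparison, rounding, square root or exponential on real numbers, or an access to memory. The description of the code is stored in advance. An encoder outputs only the symbols in the channel uses that it occupies.

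\subsection{Performance of the scheme}

\begin{thm}[Payload and complexity]\label{thm:main}
For every $\alpha\in(0,\frac12]$ there is a constant $A$ with the following property. Let $P>0$ and $\epsilon\in(0,\frac12]$, let $L$ be a power of two dividing $n$, and put $\kappa=\log(n/\epsilon)+P+1/P$. For every integer $k\ge1$ with
\begin{equation}\label{eq:main}
Lk\le nC(P)-\kappa^A\big(n^{1/2+\alpha}+L\big),
\end{equation}
there is a code of length $n$ for $L$ users with $k$ bits each such that:
\begin{enumerate}
\item[(i)] every codeword has energy $nP/L$, and each channel use is occupied by at most two users;
\item[(ii)] all $L$ messages are decoded correctly with probability at least $1-\epsilon$;
\item[(iii)] each encoder uses at most $\kappa^An/L$ operations, and the decoder uses at most $\kappa^An$.
\end{enumerate}
\end{thm}
\begin{proof}
See Section \ref{sec:proof_main}.
\end{proof}

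The constant $A$ does not depend on $P$. The theorem therefore remains useful when the spectral efficiency decays like a small power of $k$. For fixed spectral efficiency it has the following consequence.

\begin{cor}[Energy per bit in the many-user regime]\label{cor:energy}
Fix $S>0$ and $\alpha\in(0,1]$. There are constants $A=A(\alpha)$ and $c=c(S,\alpha)$ such that the following holds whenever $\epsilon\in(0,\frac12]$ and $k\ge c\log^A(k/\epsilon)$. For some integer $L_*\le2k^{1+\alpha}$ and every multiple $L$ of $L_*$, there is an $L$-user code with payload $k$, spectral efficiency at least $S$, $\PUPE\le\epsilon$, and
\begin{equation}\label{eq:energy}
\frac{E_b}{N_0}\le\frac{2^{2S}-1}{2S}+\frac{c\log^A(k/\epsilon)}{k}.
\end{equation}
Encoding and decoding take at most $ck\log^A(k/\epsilon)$ operations per user.
\end{cor}
\begin{proof}
Let $L_*$ be the least power of two that is at least $k^{1+\alpha}$. Put $T=\lfloor k/S\rfloor$ and $n_*=L_*T$. Then $n_*^{1/2+\alpha/6}=O(L_*)$, where constants in this proof may also depend on $S$. Take $A$ from Theorem \ref{thm:main} with $\alpha/6$ in place of $\alpha$, and define $P$ by
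\[
TC(P)=k+c'\log^A(k/\epsilon).
\]
If $c\ge\max\{c',2S\}$, then $S\le C(P)\le4S$. Hence $\kappa=O(\log(k/\epsilon))$, with a constant that does not depend on $c'$. So \eqref{eq:main} holds for $(n_*,L_*)$ when $c'$ is large. Moreover, $C(P)=S+O(\log^A(k/\epsilon)/k)$ and $E_b/N_0=TP/(2k)\le P/(2S)$, which gives \eqref{eq:energy} for large $c$. Now use $L/L_*$ copies of this code on disjoint channel uses.
\end{proof}

The bounds \eqref{eq:converse} and \eqref{eq:energy} differ by $O(\epsilon+\log^A(k/\epsilon)/k)$ at fixed $S$.

\section{Components of the scheme}\label{sec:components}

From now on, fix $\alpha,P,\epsilon,n$ as in Theorem \ref{thm:main}, and put
\begin{equation}\label{eq:params}
\beta=\frac\alpha2,\quad \theta=\frac12+\beta\le\frac34,\quad \lambda=\lceil c_0\kappa\rceil,\quad \nu=2^{-\lambda/2},\quad D=\lambda^9,\quad \delta=2^{-D}.
\end{equation}
Here $c_0\ge8$ is a sufficiently large constant, on which the implied constants do not depend. Thus $\lambda$ is large, $n/\epsilon\le2^{\lambda/8}$, and $8/\lambda\le P\le\lambda$. Each label has $\lambda$ bits. All intermediate codes have at most $n$ channel uses and at most $n$ users. They use shared randomness, which makes the label bits of each layer independent and uniform. This randomness is fixed at the very end.

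\subsection{Modulator}

Let $\eta=\lambda^{-2}$, and take the law on the grid $\eta(\mathbb Z+\frac12)$ with probabilities proportional to $\varphi_1$. Delete the points outside $[-\lambda,\lambda]$ and round the other probabilities down to multiples of $2^{-\lambda}$. Divide the missing mass, which is $O(\lambda^32^{-\lambda})$, equally between $\pm\eta/2$. The modulator assigns to each of the $O(\lambda^3)$ points a lexicographic interval of labels with the resulting probability. Let $\xi$ be the image of a uniform label.

\begin{lem}[Modulator]\label{lem:mod}
The symbol $\xi$ is symmetric, $0<|\xi|\le\lambda$, $|\E\xi^2-1|\le\nu$ and $\E\xi^4=O(1)$. For $0<p\le\lambda$, $v\ge1$ and all real $y$,
\begin{equation}\label{eq:density}
\E\,\varphi_v(y-\sqrt p\,\xi)\le(1+\nu)\,\varphi_{v+p}(y).
\end{equation}
Let $Y=\sqrt{P/2}\,(\xi+\xi')+z$, where $\xi'$ is a copy of $\xi$, $z$ is standard Gaussian, and all three are independent. Then $I(\xi;\xi'\mid Y)\ge\lambda^{-2}$.
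\end{lem}
\begin{proof}
By Poisson summation, the sum of $\eta\varphi_w(x-x_0)$ over the grid is $1+O(e^{-w/\eta^2})$, uniformly in $x_0$ and $w\ge\eta^2$. In the same way, the second and fourth moments of the grid law are $1+O(e^{-\lambda})$ and $O(1)$. Deleting and rounding changes them by $O(\lambda^72^{-\lambda})$. This proves the claims about moments.

We have $\varphi_1(x)\varphi_v(y-\sqrt p\,x)=\varphi_{v+p}(y)\varphi_w(x-x_0)$ for a suitable $x_0$, with $w=v/(v+p)\ge1/(1+\lambda)$. So the grid law satisfies \eqref{eq:density} with factor $1+O(e^{-\lambda})$. The relocated mass adds $O(\lambda^42^{-\lambda})$ to this factor, because
$\varphi_v(y\pm\sqrt p\,\eta/2)\le\sqrt{1+p}\;e^{\eta^2/8}\varphi_{v+p}(y)$.
This proves \eqref{eq:density}.

Finally, let $p=P/2$ and write $\mathsf h$ for differential entropy. Then
\[
I(\xi;\xi'\mid Y)=2\mathsf h(\sqrt p\,\xi+z)-\mathsf h(z)-\mathsf h(Y)\ge\frac12\log\Big(1+\frac{p^2}{1+2p}\Big)-O(\nu).
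\]
Here we bounded the first entropy below using \eqref{eq:density}, and $\mathsf h(Y)$ above by the entropy of a Gaussian with the same variance. Since $p\ge4/\lambda$, the right side is at least $\lambda^{-2}$.
\end{proof}

\subsection{Effect of the energy constraint}

The rescaling in \eqref{eq:scale} makes the channel uses of a layer dependent. The decoder ignores it. For a given layer, the \emph{ideal law} $\Po$ is obtained by setting $\rho=1$ for all users in that layer and changing nothing else. The symbols $\prob$ and $\E$ refer to the actual law.

\begin{lem}[Rescaling]\label{lem:scale}
Consider a layer with $q\ge\lambda^6$.
\begin{enumerate}
\item[(a)] Suppose that an event $\mathcal E$ depends on the noise of this layer only through the outputs of a fixed set of at most $q$ channel uses. If $\Po(\mathcal E)\le\sqrt\delta$, then $\prob(\mathcal E)\le2^{-\lambda}$.
\item[(b)] Let $Y$ be the output of one channel use of the layer, and let $\bm b$ be the string of its $|\bm b|\in\{\lambda,2\lambda\}$ label bits. Then $\E[-\log\Po(\bm b\mid Y)]\le|\bm b|-C(P)+O(\lambda/q)$.
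\end{enumerate}
\end{lem}
\begin{proof}
(a) We use Hoeffding's inequality and $q\nu\le1$. Except with probability $2ne^{-2\lambda}$, every user has $|\|\bxi\|^2-q|\le2\lambda^{5/2}\sqrt q$, and hence $|\rho-1|=O(\lambda^{5/2}/\sqrt q)$. Condition on everything except the noise of this layer, with labels satisfying these bounds. The actual law of the relevant outputs is then their ideal Gaussian law, shifted by a vector $\bm s$. Each entry of $\bm s$ is $O(\lambda^4/\sqrt q)$, so $\|\bm s\|^2=O(\lambda^8)$.

The likelihood ratio of such a shift has second moment $e^{\|\bm s\|^2}$. The Cauchy--Schwarz inequality, followed by Jensen's inequality to remove the conditioning, gives
\[
\prob(\mathcal E)\le2ne^{-2\lambda}+e^{O(\lambda^8)}\,\Po(\mathcal E)^{1/2}\le2^{-\lambda}.
\]

(b) By \eqref{eq:density}, the ideal output density is at most $(1+\nu)^2\varphi_{1+P}$. Let $X$ be the channel input that would be sent with $\rho=1$. Bayes' rule gives
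\[
-\log\Po(\bm b\mid Y)\le|\bm b|-C(P)+\frac{\log e}{2}\Big[(Y-X)^2-\frac{Y^2}{1+P}\Big]+O(\nu).
\]
The symbols of a user are exchangeable and symmetric, and those of different users are independent. Hence $\E Y^2=1+P$, and
\[
\E(Y-X)^2=1+\frac Pq\,\E\big(\sqrt q-\|\bxi\|\big)^2\le1+\frac P{q^2}\,\E\big(q-\|\bxi\|^2\big)^2=1+O(\lambda/q).\qedhere
\]
\end{proof}

\subsection{Polarization}

For a bit $B$ with side information $W$, let $\pi$ be the conditional probability that $B=1$ given $W$. Define
\[
Z=Z(B\mid W)=2\,\E\sqrt{\pi(1-\pi)}.
\]
We say that $B$ is \emph{$\delta$-known} given $W$ if $Z\le\delta$, and \emph{$\delta$-hidden} if $1-Z^2\le\delta$. With $P_e=\E\min\{\pi,1-\pi\}$, we have the standard inequalities
\begin{equation}\label{eq:Z}
Z^2\le H(B\mid W)\le Z,\qquad P_e\le Z\le2\sqrt{P_e},\qquad \E(1-2\pi)^2\le1-Z^2\le2\,\E|1-2\pi|.
\end{equation}

\begin{lem}[Polarization; cf.\ \cite{GRY19,WD19}]\label{lem:polar}
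Let $(B_1,W_1),\dots,(B_K,W_K)$ be i.i.d.\ with an arbitrary law, and let $D'\ge1$. There is an invertible binary linear map $(B_i)\mapsto(U_i)$ such that all but $c_1(D')^{1/\beta}K^\theta$ of the bits $U_i$ are $2^{-D'}$-known or $2^{-D'}$-hidden given $(U_1,\dots,U_{i-1},W_1,\dots,W_K)$. The constant $c_1$ depends only on $\beta$.

The map and its inverse take $O(K\log 2K)$ operations. For any independent inputs $B_i$ with given probabilities, so does the successive computation of the law of each $U_i$ given the earlier ones.
\end{lem}
\begin{proof}
To a source $(B,W)$ assign
\[
\tau=-\log\min\{Z,1-Z^2\},\qquad \psi=\min\{1,(\tau_0/\tau)^{1/\beta}\},\qquad \tau_0=10/\beta.
\]
A kernel of size $r$ is an invertible binary $r\times r$ matrix, applied to $r$ copies of the source. Its \emph{children} are the output bits, each with the earlier outputs and all copies of $W$ as side information. We claim that every source has a kernel of bounded size $r$ with
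\begin{equation}\label{eq:kernel}
\sum_{\text{children}}\psi\le r^\theta\,\psi(\text{source}).
\end{equation}

Suppose first that $\tau\ge\tau_0$. Use the kernel $(B_1,B_2)\mapsto(B_1\oplus B_2,B_2)$. With $\zeta_i=2\sqrt{\pi_i(1-\pi_i)}$, its children have parameters
\[
Z^-=\E\sqrt{\zeta_1^2+\zeta_2^2-\zeta_1^2\zeta_2^2},\qquad Z^+=Z^2.
\]
The square root is at most $\zeta_1+\zeta_2$ and is convex in each variable. Thus $Z^-\le2Z$ and $1-(Z^-)^2\le(1-Z^2)^2$. Also $1-(Z^+)^2\le2(1-Z^2)$. So one child has exponent at least $2\tau$, and the other at least $\tau-1$. This gives \eqref{eq:kernel}, because
$2^{-1/\beta}+(1-1/\tau_0)^{-1/\beta}\le\frac1{16}+\frac{10}9<\sqrt2$.

Suppose next that $\tau<\tau_0$, so that $\psi=1$. Let $r$ be a large power of two, and put $s=r^{(1+\beta)/2}$ and $H=H(B\mid W)$. The conditional self-information of one copy exceeds $x$ with probability at most $2^{1-x}$. By Bernstein's inequality, the self-information of $r$ copies lies in $[rH-s,rH+s]$ except with probability $e^{-\Omega(r^\beta)}$, uniformly over sources.

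The first $j$ rows of a uniformly random invertible matrix annihilate a given nonzero vector with probability at most $2^{-j}$. This has two consequences on average over the matrix. First, if $j\le rH-2s$, the leftover hash lemma \cite{HILL99} shows that the first $j$ outputs are within total variation distance $e^{-\Omega(r^\beta)}+2^{-s/2}$ of being uniform and independent of the side information. Second, if $j\ge rH+2s$, they determine the input from the side information with error probability at most $e^{-\Omega(r^\beta)}+2^{-s}$. This is a union bound over the at most $2^{rH+s}$ typical inputs.

Fix a matrix for which both errors are $e^{-\Omega(r^\beta)}$. By \eqref{eq:Z}, all but $4s+2$ children have $\tau=\Omega(r^\beta)$, and hence $\psi=O(1/r)$. The left side of \eqref{eq:kernel} is at most $4s+O(1)$. This is at most $r^\theta$ for a suitable $r=r_0(\beta)$, which proves the claim.

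Now let $K$ be a power of two. Apply the kernel to $K/r$ disjoint groups of inputs. Recurse on the first children of all groups, then on the second children, and so on. Stop when there are fewer inputs than the size of the required kernel. By \eqref{eq:kernel} and induction, the values of $\psi$ at the final outputs sum to at most $r_0K^\theta\psi(\text{source})$. An output with $\tau<D'$ has $\psi\ge(D')^{-1/\beta}$, which gives the count. For general $K$, split the inputs according to the binary expansion of $K$; this costs a factor of at most $4$.

The recursion has bounded kernels and depth at most $\log K$. The usual successive cancellation recursion \cite{Ari09}, with exhaustive summation inside each kernel, has the stated cost. It uses only the independence of the inputs.
\end{proof}

We write $\Gamma=c_1D^{1/\beta}=\lambda^{O(1)}$, with $c_1\ge1$.

\subsection{Links}

A \emph{link} consists of $g$ channel uses occupied by the same two users, the \emph{host} and the \emph{helper}. We write $\by$ for its outputs and $\bv$ for the $g\lambda$ label bits of the helper.

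\begin{lem}[Link]\label{lem:link}
For some $g$ with $D\le g\le\lambda^{O(1)}$, there is an invertible linear map from the $g\lambda$ label bits of the host to a triple $(\ba,u,\bw)$, where $u$ is a single bit, such that under $\Po$
\begin{equation}\label{eq:link}
u\text{ is $\delta$-hidden given }(\by,\ba),\qquad u\text{ is $\delta$-known given }(\by,\ba,\bv).
\end{equation}
For any value of an initial segment of the string $(\ba,u,\bv,\bw)$, its probability under $\Po(\,\cdot\mid\by)$ can be computed in $\lambda^{O(1)}$ operations.
\end{lem}
\begin{proof}
We work under $\Po$. In one channel use, let $B_1,\dots,B_\lambda$ be the host's label bits and $V$ the helper's label. By Lemma \ref{lem:mod} and the chain rule, there is an $s$ with
\[
I(B_s;V\mid W)\ge\gamma:=\lambda^{-3},\qquad W=(Y,B_1,\dots,B_{s-1}).
\]
Apply Lemma \ref{lem:polar} to a block of $K_1$ copies of $(B_s,W)$, with $D'=2D$. Let $\bm W$ and $\bm V$ collect the copies of $W$ and $V$. Then
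\[
\sum_{i=1}^{K_1}I(U_i;\bm V\mid U_1,\dots,U_{i-1},\bm W)\ge K_1\gamma.
\]
The bits that are not $\delta^2$-hidden contribute at most $K_1\delta^2+c_1(2D)^{1/\beta}K_1^\theta$ to this sum. For some $K_1=\lambda^{O(1)}$ this is at most $K_1\gamma/2$. So some $\delta^2$-hidden bit $U_{i_*}$ contributes at least $\gamma/2$. When $\bm V$ is added to its side information, its entropy is at most $1-\gamma/2$, and hence $Z^2\le1-\gamma/2$.

Take $K_2=4D/\gamma$ independent blocks, so that $g=K_1K_2$. Let $u$ be the bit $U_{i_*}$ of the first block. Let $\ba$ list the label bits in positions before $s$, then the bits $U_i$ with $i<i_*$ of all blocks, and then the sums $u\oplus U_{i_*}$ for the other $K_2-1$ blocks. Let $\bw$ list the bits $U_i$ with $i>i_*$, and then the label bits in positions after $s$.

Revealing the $K_2-1$ sums raises the parameter $Z$ of $U_{i_*}$ to the power $K_2$, by the same calculation as $Z^+=Z^2$. Therefore
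\[
Z(u\mid\by,\ba,\bv)\le(1-\gamma/2)^{K_2/2}\le\delta,\qquad 1-Z(u\mid\by,\ba)^2\le K_2\delta^2\le\delta.
\]

It remains to compute the probabilities. Given $\by$ and an initial segment of each label, the channel uses are independent. The probabilities for one channel use are sums over $O(\lambda^6)$ pairs of symbols. Lemma \ref{lem:polar} then gives the probability of any initial segment of the $U_i$ in each block. An initial segment of $(\ba,u,\bv,\bw)$ specifies exactly such segments, after summing over the two values of $u$ if necessary.
\end{proof}

\section{Assisted decoder for a single user}\label{sec:single}

We build the code recursively. The intermediate codes have decoders that may ask for some message bits, and are charged the logarithmic loss of their forecasts of those bits.

\begin{definition}\label{def:assisted}
An \emph{$(L',T,m,\Delta)$ assisted code} is a layered scheme with shared randomness, $L'$ users and $L'T$ channel uses. User $\ell$ has a fixed number $k_\ell$ of uniform message bits. The decoder visits all message bits, one at a time, and is told the true value of each bit after visiting it. At each bit it either \emph{decides}, by announcing a value, or \emph{asks}, by announcing a probability distribution called the forecast. The asked bits and their order are deterministic. We require:
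\begin{enumerate}
\item[(i)] each decision is wrong with probability at most $2^{-\lambda}$;
\item[(ii)] at most $m$ bits of each user are asked;
\item[(iii)] $k_\ell-\Lambda_\ell\ge TC(P)-\Delta$ for every $\ell$. Here $\Lambda_\ell$ is the sum, over the asked bits of user $\ell$, of $\E[-\log(\text{forecast probability of the true value})]$.
\end{enumerate}
\end{definition}

\paragraph*{Batches}
A \emph{batch} is a list of $K$ bits $B_1,\dots,B_K$ chosen by one user for one layer, with side information $W_1,\dots,W_K$. We require that the pairs $(B_i,W_i)$ be i.i.d.\ under $\Po$. Among the outputs of that layer, the $W_i$ may involve only channel uses occupied by this user.

To \emph{code} a batch, apply Lemma \ref{lem:polar} under $\Po$ with $D'=D$, and treat the $U_i$ as follows.
\begin{itemize}
\item The $\delta$-hidden bits are \emph{frozen}: they are fresh uniform bits from the shared randomness.
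\item The $\delta$-known bits are message bits. The decoder decides them by maximizing the ideal posterior probability.
\item The remaining bits are message bits. The decoder asks for them, and its forecast is the ideal posterior.
\end{itemize}
The encoder obtains the $B_i$ by inverting the map, so they are independent and uniform. The \emph{cost} of the batch is the number of frozen bits plus the expected logarithmic loss on the asked bits.

\begin{lem}[Cost of a batch]\label{lem:batch}
In a layer with $q\ge\lambda^6$, a batch has at most $\Gamma K^\theta$ asked bits, and each of its decisions is wrong with probability at most $2^{-\lambda}$. Its cost is at most
\[
\sum_{i=1}^K\E[-\log\Po(B_i\mid W_i)]+K2^{1-\lambda}.
\]
\end{lem}
\begin{proof}
The first two claims follow from Lemma \ref{lem:polar}, \eqref{eq:Z} and Lemma \ref{lem:scale}(a).

Let $U$ be any bit that is $\delta$-hidden under $\Po$, given side information $W$ that involves at most $q$ outputs of the layer. By \eqref{eq:Z} and Markov's inequality, its ideal posterior satisfies $|1-2\pi|\le\delta^{1/4}$ outside an event of ideal probability at most $\sqrt\delta$. Lemma \ref{lem:scale}(a) then gives
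\begin{equation}\label{eq:hidden}
\E\Big[-\log\max_{u'\in\{0,1\}}\Po(U=u'\mid W)\Big]\ge1-2^{1-\lambda}.
\end{equation}
So freezing a bit costs at most $2^{1-\lambda}$ more than its expected logarithmic loss. Decided bits cost nothing and have nonnegative loss. By the chain rule, the losses of all the $U_i$ add up to $-\sum_i\log\Po(B_i\mid W_i)$ for every realization. Taking expectations proves the bound.
\end{proof}

A user has at most $n\lambda$ label bits, so the terms $K2^{1-\lambda}$ of all its batches add up to at most $1$.

\begin{lem}[First layer]\label{lem:base}
For every integer $T$ with $\lambda^6\le T\le n$, there is a $(1,T,\lambda\Gamma T^\theta,O(\lambda))$ assisted code.
\end{lem}
\begin{proof}
Use one layer with $q=T$. For $s=1,\dots,\lambda$ in turn, code the batch formed by the $s$th bits of the $T$ labels. The side information of each bit is its channel output and the earlier bits of its label. By Lemmas \ref{lem:batch} and \ref{lem:scale}(b), the total cost is at most $T\lambda-TC(P)+O(\lambda)$. The quantity $k_1-\Lambda_1$ equals $T\lambda$ minus this cost.
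\end{proof}

\section{Pooled design and decoder}\label{sec:pool}

Suppose that we have an $(L',T,m,\Delta)$ assisted code, where $m$ is a positive integer. Let $K$ divide $m$. We combine $2K$ copies of this code by adding one layer of links.

\subsection{Preparing the asked bits}

Fix a user $\ell$. Let $x_1,\dots,x_m$ be its asked bits. If there are fewer than $m$, pad the list with constant zeros that are forecast with certainty. If $f_i$ is the forecast probability that $x_i=1$, put
\[
\sigma_i=\lfloor mf_i\rfloor,\qquad h_i=H(x_i\mid\sigma_i).
\]
The entropy is taken under the actual law. Replacing $f_i$ by $(\sigma_i+1)/(m+2)$ reduces the probability assigned to either value by at most a factor $1+2/m$. Conditional entropy is at most the expected loss of any forecast based on $\sigma_i$. Hence
\begin{equation}\label{eq:calibrate}
\sum_{i=1}^mh_i\le\Lambda_\ell+m\log(1+2/m)\le\Lambda_\ell+3.
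\end{equation}

The helper for $x_i$ will gain $1-h_i$ bits from each host. To even out these gains, we append $m$ further bits. Put $d_\ell=\lfloor\sum_{i\le m}(1-h_i)\rfloor$, and choose numbers $h_{m+1},\dots,h_{2m}$ with
\begin{equation}\label{eq:balance}
0\le h_{m+i}\le1-h_i,\qquad\sum_{i=1}^mh_{m+i}=d_\ell.
\end{equation}
A vector in $[0,1]^m$ with integer sum $d_\ell$ is a convex combination of indicator vectors of sets of size $d_\ell$. So the shared randomness can select a subset of $[m]$ of size $d_\ell$ that contains each $i$ with probability $h_{m+i}$.

Let $\sigma_{m+i}$ indicate whether $i$ is selected. Let $x_{m+i}$ be a new message bit if it is, and zero otherwise. The user gains exactly $d_\ell$ message bits, and now
\begin{equation}\label{eq:h}
H(x_i\mid\sigma_i)=h_i\qquad\text{for all }i\in[2m].
\end{equation}

\subsection{The new layer}

Take $2K$ independent copies of everything so far, including the shared randomness. Index them by $(e,j)\in\{0,1\}\times\mathbb Z/K\mathbb Z$. For each $i\in[2m]$, user $(\ell,e,j)$ hosts one link, whose helper is user $(\ell,1-e,\,i\bmod K)$.

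Every user is the host of $2m$ links and the helper in $2m$ links. The new layer therefore has $q=4mg$, and it adds $2mg$ channel uses per user to the codelength.

In its $i$th link, the host sets
\begin{equation}\label{eq:key}
u=x_i\oplus t,
\end{equation}
where $t$ is a fresh uniform bit from the shared randomness. All other bits of the layer are produced by coding the following batches. The side information listed for each bit comes from its own link.

\begin{enumerate}
\item[(I)] For each host and each position of $\ba$, take the bits in that position of its $2m$ links. The side information is $\by$ and the earlier bits of $\ba$.
\item[(II)] For each $(\ell,e,i)$ and each position of $\bv$, take the bits in that position of the $i$th links of the $K$ hosts $(\ell,e,j)$. These bits belong to one helper. The side information is $(\by,\ba,t,\sigma_i)$ and the earlier bits of $\bv$.
\item[(III)] For each host and each position of $\bw$, take the bits in that position of its $2m$ links. The side information is $(\by,\ba,u,\bv)$ and the earlier bits of $\bw$.
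\end{enumerate}

Whichever invertible maps are used in the batches, the label bits of the new layer are independent and uniform. By \eqref{eq:key}, they are also independent of the $2K$ copies. The laws for which the batches are designed are therefore known in advance. Under $\Po$ the links are i.i.d., and the pairs $(x_i,\sigma_i)$ in (II) come from independent copies. So (I)--(III) are indeed batches. Each encoder uses only its own message and the shared randomness.

\subsection{Decoder}

The new decoder first processes all batches (I), and so obtains $\ba$ in every link.

It then runs the $2K$ old decoders in step, keeping their decisions as its own. They reach their requests in the same order. When they ask for bit $x_i$ of user $\ell$, their forecasts give $\sigma_i$ in every copy. The new decoder processes the batches (II) for $(\ell,0,i)$ and $(\ell,1,i)$, and so obtains $\bv$ in those $2K$ links. In each of these links it finds the most likely $u$ given $(\by,\ba,\bv)$ under $\Po$, and \emph{decides} $x_i=u\oplus t$. The old decoders then resume. When they have finished, the padding bits and the appended bits are handled in the same way, with no decision needed for the constant ones.

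At this point $(\ba,u,\bv)$ is available in every link, and the decoder processes all batches (III). The only asked bits are now those of the new batches, and their order is deterministic.

\begin{thm}[Pooling]\label{thm:pool}
Let $G=4g\lambda\Gamma=\lambda^{O(1)}$. Suppose that there is an $(L',T,m,\Delta)$ assisted code, that $K$ divides the positive integer $m$, and that $2KL'(T+2mg)\le n$. Then the construction above is a
\[
\big(2KL',\ \ T+2mg,\ \ GmK^{\theta-1},\ \ \Delta+O(\lambda)\big)
\]
assisted code.
\end{thm}
\begin{proof}
See Section \ref{sec:proof_pool}.
\end{proof}

With $K=m$, the number of asked bits per user falls from $m$ to $Gm^\theta$. The increase in $\Delta$ does not depend on $m$.

\section{Implementation details}\label{sec:impl}

\paragraph*{Posterior probabilities}
The batches (I) and (III) and the decisions on $u$ need only the probabilities in Lemma \ref{lem:link}. For (II), note that $(\by,\ba,u,\bv)$ is independent of $(x_i,\sigma_i)$, and that $t=u\oplus x_i$. Bayes' rule gives
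\begin{equation}\label{eq:bayes}
\Po(\bv\mid\by,\ba,t,\sigma_i)=
\frac{\sum_{u'}\Po(u',\bv\mid\by,\ba)\;\prob(x_i=u'\oplus t\mid\sigma_i)}
{\sum_{u'}\Po(u'\mid\by,\ba)\;\prob(x_i=u'\oplus t\mid\sigma_i)},
\end{equation}
where $t$ is treated as a constant on the right. The same formula holds for initial segments of $\bv$. Each $\sigma_i$ takes at most $m+1$ values, and the probabilities $\prob(x_i=1\mid\sigma_i)$ are stored in a table.

\paragraph*{Computational cost}
The input probabilities of a batch take $\lambda^{O(1)}$ operations per bit. By Lemma \ref{lem:polar}, so do its encoding and its successive decoding. Hence the code of Lemma \ref{lem:base} takes $T\lambda^{O(1)}$ operations, and an application of Theorem \ref{thm:pool} adds $m\lambda^{O(1)}$ operations per user. Any code built in this way with $T$ channel uses per user therefore takes $T\lambda^{O(1)}$ operations per user to encode and to decode. Its stored description consists of the kernels, the index sets, the tables and the value of the shared randomness. This has size polynomial in $n$ and $\lambda$.

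\section{Proofs of theorems}

\subsection{Proof of Theorem \ref{thm:pool}}\label{sec:proof_pool}

The new layer has $q=4mg\ge\lambda^6$, so Lemmas \ref{lem:scale} and \ref{lem:batch} apply. We check the three conditions of Definition \ref{def:assisted}.

\paragraph*{Decisions}
The old decoders receive the same inputs as before, so their error probabilities are unchanged. Decisions in the new batches are covered by Lemma \ref{lem:batch}. A decision on $u$ involves $g\le q$ outputs, and has ideal error probability at most $\delta$ by \eqref{eq:link}. It is covered by Lemma \ref{lem:scale}(a).

\paragraph*{Asked bits}
A user has at most $g\lambda$ batches of types (I) and (III), each of size $2m$. It has $(2m/K)g\lambda$ batches of type (II), each of size $K$. Since $K\le m$, the number of its asked bits is at most
\[
g\lambda\Gamma(2m)^\theta+2g\lambda\Gamma mK^{\theta-1}\le GmK^{\theta-1}.
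\]

\paragraph*{Payload}
For one link, define
\[
F_{\rm host}=\E\big[-\log\Po(\ba\mid\by)-\log\Po(\bw\mid\by,\ba,u,\bv)\big],\qquad
F_{\rm help}=\E\big[-\log\Po(u,\bv\mid\by,\ba)\big].
\]
Every link joins two distinct users and contains $g$ of the $q$ i.i.d.\ symbols of each. So all links have the same actual law of labels and outputs, and these two numbers do not depend on the link. Their sum is the expected loss of the ideal posterior of all $2g\lambda$ label bits of the link. That posterior factorizes over the $g$ channel uses, so Lemma \ref{lem:scale}(b) gives
\begin{equation}\label{eq:F}
F_{\rm host}+F_{\rm help}\le g\big(2\lambda-C(P)\big)+O(\lambda/m).
\end{equation}

In \eqref{eq:bayes}, keep only the term of the numerator with the true value of $u$. Bound the denominator by $\max_{u'}\Po(u'\mid\by,\ba)$. This gives
\[
-\log\Po(\bv\mid\by,\ba,t,\sigma_i)\le-\log\Po(u,\bv\mid\by,\ba)-\log\prob(x_i\mid\sigma_i)+\log\max_{u'}\Po(u'\mid\by,\ba).
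\]
Since $u$ is $\delta$-hidden given $(\by,\ba)$, inequality \eqref{eq:hidden} applies to the last term. Taking expectations and using \eqref{eq:h}, we obtain
\begin{equation}\label{eq:transfer}
\E\big[-\log\Po(\bv\mid\by,\ba,t,\sigma_i)\big]\le F_{\rm help}-(1-h_i)+2^{1-\lambda}.
\end{equation}
This is the step at which the redundancy $1-h_i$ of the host's bit passes to the helper.

Consider the user $(\ell,e,j)$. It helps $K$ hosts for each $i\in[2m]$ with $i\equiv j\pmod K$. Since $K$ divides $m$, these indices form $m/K$ pairs $\{i,m+i\}$. By \eqref{eq:balance}, each pair has $(1-h_i)+(1-h_{m+i})\ge1$. The terms $1-h_i$ of all the links in which this user helps therefore add up to at least $m$.

By Lemma \ref{lem:batch}, \eqref{eq:transfer} and \eqref{eq:F}, the total cost of the user's new batches satisfies
\[
\text{cost}\le2m(F_{\rm host}+F_{\rm help})-m+O(1)\le4mg\lambda-2mg\,C(P)-m+O(\lambda).
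\]
These batches contain all of the user's $4mg\lambda$ bits in the new layer, except the $2m$ bits set by \eqref{eq:key}. Let $k'$ and $\Lambda'$ be the user's payload and expected loss in the new code. Then
\begin{align*}
k'-\Lambda'&=k_\ell+d_\ell+(4mg\lambda-2m)-\text{cost}\\
&\ge k_\ell+d_\ell-m+2mg\,C(P)-O(\lambda).
\end{align*}
By \eqref{eq:calibrate}, $d_\ell\ge m-\Lambda_\ell-4$. Hence
\[
k'-\Lambda'\ge k_\ell-\Lambda_\ell+2mg\,C(P)-O(\lambda)\ge(T+2mg)\,C(P)-\Delta-O(\lambda),
\]
as required. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof_main}

Put $T=n/L$. Since $\kappa\ge3$, any quantity $\lambda^{O(1)}$ is at most $\kappa^A$ when $A$ is large. We may assume that $T$ exceeds any fixed power of $\lambda$ that we need. Otherwise, for large $A$, no $k\ge1$ satisfies \eqref{eq:main}.

\paragraph*{Choice of the layers}
Let $L_0=1$, and let $m_0$ be the least power of two that is at least $GT^\theta$. As long as $L_j<L$ and $m_j>(2G)^8$, define
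\[
K_j=\min\Big\{m_j,\frac{L}{2L_j}\Big\},\qquad L_{j+1}=2K_jL_j,
\]
and let $m_{j+1}$ be the least power of two that is at least $Gm_jK_j^{\theta-1}$. All these numbers are powers of two, so $K_j$ divides $m_j$ and $L_{j+1}$ divides $L$.

If $K_j<m_j$, then $L_{j+1}=L$ and the process stops. If $K_j=m_j$, then
\[
m_{j+1}\le2Gm_j^{3/4}\le m_j^{7/8}\le m_j/2.
\]
The process therefore stops after some number $J$ of steps. Since $T$ is large,
\[
\sum_{j<J}2m_jg\le4m_0g\le8gGT^{3/4}\le T/2.
\]
In particular $m_0\le T$ and $J\le\log T\le\lambda$.

Start from the code of Lemma \ref{lem:base} with $T-\sum_{j<J}2m_jg$ channel uses. It has at most $m_0$ asked bits. Apply Theorem \ref{thm:pool} with $(m,K)=(m_j,K_j)$ for $j=0,\dots,J-1$. Then take $L/L_J$ independent copies on disjoint channel uses. The result is an $(L,T,m_J,O(\lambda^2))$ assisted code.

\paragraph*{Number of remaining asked bits}
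We claim that
\begin{equation}\label{eq:mJ}
Lm_J\le\lambda^{O(1)}\big(n^{1/2+\alpha}+L\big).
\end{equation}
This is clear if $m_J\le(2G)^8$. Otherwise $L_J=L$, so $\prod_{j<J}K_j=L/2^J$ and
\[
m_J\le m_0(2G)^J(L/2^J)^{\theta-1}\le m_0(4G)^JL^{\theta-1}.
\]
For each $j<J$ we have $4G\le(2G)^2\le m_j^{1/4}\le T^{(7/8)^j/4}$. Choose a constant $j_0$ with $2(7/8)^{j_0}\le\beta$. Using the last bound for the factors with $j\ge j_0$ gives $(4G)^J\le(4G)^{j_0}T^\beta$. Thus
\[
Lm_J\le\lambda^{O(1)}T^{\theta+\beta}L^\theta\le\lambda^{O(1)}n^{1/2+\alpha},
\]
which proves \eqref{eq:mJ}.

\paragraph*{Removing the assistance}
Since $\Lambda_\ell\ge0$, each user has at least $TC(P)-O(\lambda^2)-m_J$ message bits that are not asked. By \eqref{eq:main} and \eqref{eq:mJ}, this number is at least $k$ when $A$ is large. Let $k$ of these bits carry the user's message. Take all its other message bits, including the asked ones, from the shared randomness. This does not change the joint law of the bits and the channel outputs.

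The final decoder answers its own requests from the shared randomness. After each decision it continues with the decided value in place of the true one. It agrees with the assisted decoder up to the first wrong decision. There are no more decisions than label bits, of which there are at most $2n\lambda$. The probability that some message is wrong is therefore at most
\[
2n\lambda\,2^{-\lambda}\le\epsilon.
\]
This is an average over the shared randomness, so some fixed value of it achieves the same bound. For that value, each user's map from message to labels is affine, as described in Section \ref{sec:scheme}. This proves (ii). Property (i) holds for every value of the shared randomness, by \eqref{eq:scale} and the definition of the layers. Property (iii) was shown in Section \ref{sec:impl}. \qed

\section{Discussion and future directions}

At every fixed spectral efficiency, the $\sqrt k$ penalty of time division can be reduced to polylogarithmically many bits, at a cost per user that is quasi-linear in $k$. For large $k$, this answers the question of \cite{LHV24} on efficient schemes close to the converse. Little overlap between users is needed. Only a fraction $\lambda^{O(1)}(n/L)^{\theta-1}$ of the channel uses are shared, each by two users.

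Several questions remain. The links of Lemma \ref{lem:link} are long, and much shorter ones would be needed at the payloads simulated in \cite{LHV24}. We have not analyzed the offline design of the kernels, index sets and tables, nor decoding in finite precision. The recursion stops at polylogarithmically many bits because the links create unpolarized bits of their own. We do not know whether a bounded loss per user is possible in quasi-linear time. Finally, the pattern of collisions is assigned in advance, so the scheme does not directly apply to random or unsourced access.

\end{document}
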